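# Step size criteria and last-iterate rates for a parallel algorithm for split feasibility problems on monotone operators and nonexpansive mappings

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the parallel algorithm of Petrot, Suwannaprapa and Dadashi for consistent split feasibility problems in Hilbert spaces. Its step sizes $\beta_n$ and $\lambda_n$ are kept below a fixed fraction of their natural upper limits. We prove weak convergence when $\sum\lambda_n=\infty$ and $\beta_n$ is bounded away from zero along indices with bounded gaps. For convergent $\{\beta_n\}$, these conditions are also necessary for convergence on all problems. For finite-dimensional problems the exact condition is $\sum\beta_n^2=\sum\lambda_n=\infty$. When both step sizes are bounded away from zero and the domain has dimension $d$, the residual of the last iterate is $O(n^{-\gamma})$ with $\gamma=2^{-\kappa d}$ and $\kappa$ an absolute constant. This bound is uniform over the operators and needs no regularity assumption. Any such uniform exponent must be exponentially small in $d$, and in infinite dimension the residual can decay arbitrarily slowly.

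**MSC:** 47H05; 47H09; 47J25

**Keywords:** Maximal monotone operator; Split feasibility problem; Farthest-point selection; Step size; Rate of convergence

## 1 Introduction

Many reconstruction problems ask for a point that satisfies several convex constraints at once. When some constraints are imposed on the image of the point under a linear operator, one obtains the split feasibility problem [1, 2]. Describing the constraints by monotone operators and nonexpansive mappings brings minimization problems and variational inequalities into the same model.

Let $H_1,H_2$ be real Hilbert spaces and $L:H_1\to H_2$ a bounded linear operator. For $i=1,\dots,M$, let $A_i$ be $\alpha$-inverse strongly monotone and $B_i$ maximal monotone on $H_1$. For $j=1,\dots,N$, let $T_j$ be nonexpansive on $H_2$. The problem is to find a point of

$$\mathcal F=\Big(\bigcap_{i=1}^M(A_i+B_i)^{-1}(0)\Big)\cap L^{-1}\Big(\bigcap_{j=1}^NF(T_j)\Big),\tag{1.1}$$

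which is always assumed to be nonempty.

Petrot, Suwannaprapa and Dadashi [3] proposed a parallel algorithm for (1.1). It takes the farthest of $N$ Landweber steps of size $\lambda_n$, and then the farthest of $M$ forward-backward steps of size $\beta_n$. Their Theorem 3.5 asserts weak convergence for $0<a\le\lambda_n\le b<1/(2\|L\|^2)$ and $\beta_n\in(0,2\alpha)$. Its proof also uses $\beta_n\to\beta>0$, as well as the firm nonexpansiveness of $I-\beta_nA_i$, which is guaranteed for $\beta_n\le\alpha$. They leave the rate of convergence open.

Weak convergence of farthest-set projections goes back to Bregman [4]. Borodin and Kopecká [5] extended it to inexact selections under a bounded-gap condition, whose form we borrow. General operator schemes with parameters bounded away from zero are treated in [6, 7], and a recent farthest-operator scheme in [8]. Vanishing steps are known to be admissible in some methods without selection. Brézis and Lions [9] proved that $\sum\beta_n^2=\infty$ suffices for the proximal point algorithm, and divergent-series steps for split problems appear in [10].

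Known rates for families of operators, such as those in [6, 7, 11], rest on linear or Hölder regularity. Without regularity, the last-iterate residual is $O(n^{-1/2})$ for a single averaged mapping [12]. It is $O(n^{-1/4})$ for Polyak's subgradient method [13], which includes farthest-set projections. In the first case the residual decreases along the orbit, and in the second it is a convex function. Neither property is available for (1.1), and we know of no earlier last-iterate rate in this generality.

We keep the algorithm of [3] unchanged and assume $\sup\beta_n<2\alpha$ and $\sup\lambda_n\|L\|^2<1$. We prove the following.

1. Weak convergence holds if $\sum\lambda_n=\infty$ and $\beta_n$ is bounded away from zero along indices with bounded gaps. For convergent $\{\beta_n\}$ this is necessary for convergence on all problems. In particular, the Brézis–Lions condition is insufficient in infinite dimension.
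2. Convergence on all finite-dimensional problems is equivalent to $\sum\beta_n^2=\sum\lambda_n=\infty$.
3. If the steps are bounded away from zero and $\dim H_1=d$, the last-iterate residual has a uniform polynomial rate. The best uniform exponent is $e^{-\Theta(d)}$ as $d\to\infty$. In infinite dimension there is no rate.

Section 2 collects preliminary facts. Section 3 contains the convergence theorems and Sect. 4 the rate. Section 5 proves the necessity and sharpness statements, and Sect. 6 gives applications.

## 2 Preliminaries

We write $\to$ for strong and $\rightharpoonup$ for weak convergence, and $F(T)$ for the fixed point set of $T$. An operator $A:H\to H$ is $\alpha$-inverse strongly monotone ($\alpha$-ism) if $\langle Ax-Az,x-z\rangle\ge\alpha\|Ax-Az\|^2$ for all $x,z$.

The following facts can be found in [14]. Every monotone operator has a maximal monotone extension. If $B$ is maximal monotone, then $J^B_\beta=(I+\beta B)^{-1}$ is single-valued, everywhere defined and firmly nonexpansive. Adding a continuous, everywhere defined monotone mapping to $B$ preserves maximality.

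**Lemma 2.1** ([14]) *If $T:H\to H$ is nonexpansive, then $I-T$ is $\frac12$-ism. Moreover, $x_n\rightharpoonup x$ and $x_n-Tx_n\to0$ imply $x\in F(T)$.*

**Lemma 2.2** (Opial; see [14]) *Let $C\subset H$ be nonempty. If $\lim\|x_n-p\|$ exists for every $p\in C$, and all weak cluster points of $\{x_n\}$ lie in $C$, then $\{x_n\}$ converges weakly to a point of $C$.*

The next lemma is also standard. We prove it to fix the constants.

**Lemma 2.3** *Let $A$ be $\alpha$-ism, $B$ maximal monotone, $U_\beta=J^B_\beta(I-\beta A)$ and $b=\beta/(2\alpha)\in(0,1]$. Then $F(U_\beta)=(A+B)^{-1}(0)$, and*

$$\|U_\beta x-U_\beta z\|^2\le\|x-z\|^2-(1-b)\|(x-U_\beta x)-(z-U_\beta z)\|^2,\tag{2.1}$$

$$b\|x-U_{2\alpha}x\|\le\|x-U_\beta x\|\le\|x-U_{2\alpha}x\|.\tag{2.2}$$

*If $B=0$, the factor $1-b$ in (2.1) can be replaced by $(1-b)/b$.*

*Proof* The description of $F(U_\beta)$ is immediate. Put $u=\beta(Ax-Az)$ and define $v$ by $u+v=(x-U_\beta x)-(z-U_\beta z)$. Then

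$$\|U_\beta x-U_\beta z\|^2\le\|x-z-u\|^2-\|v\|^2\le\|x-z\|^2-\tfrac{1-b}{b}\|u\|^2-\|v\|^2.$$

If $B=0$, then $v=0$. In general, (2.1) follows from

$$\tfrac{1-b}{b}\|u\|^2+\|v\|^2-(1-b)\|u+v\|^2=\tfrac1b\|(1-b)u-bv\|^2.$$

Now put $w=x-U_\beta x$ and $w'=x-U_{2\alpha}x$. Monotonicity of $B$ gives $\langle w-bw',w'-w\rangle\ge0$. By the Cauchy–Schwarz inequality, $(\|w\|-b\|w'\|)(\|w'\|-\|w\|)\ge0$, which is (2.2). $\square$

## 3 Parallel algorithm

Fix $\alpha,\ell>0$ and $\theta\in(0,1)$. By a *problem* we mean an instance of (1.1) with $\|L\|\le\ell$ and $\mathcal F\ne\emptyset$, together with a starting point $x_1$. The algorithm of [3] is

$$\begin{cases}
y_{j,n}=x_n+\lambda_nL^*(T_j-I)Lx_n,& j=1,\dots,N,\\
y_n=y_{j_n,n},& j_n\text{ maximizing }\|y_{j,n}-x_n\|,\\
z_{i,n}=J^{B_i}_{\beta_n}(I-\beta_nA_i)y_n,& i=1,\dots,M,\\
x_{n+1}=z_{i_n,n},& i_n\text{ maximizing }\|z_{i,n}-x_n\|.
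\end{cases}\tag{3.1}$$

Ties are broken arbitrarily. **Throughout the paper** we assume

$$b_n:=\frac{\beta_n}{2\alpha}\in(0,\theta],\qquad \mu_n:=\lambda_n\ell^2\in(0,\theta].\tag{3.2}$$

Some such upper restriction is needed. On $\mathbb R$, the choice $M=N=1$, $A_1=I/\alpha$, $B_1=0$, $T_1=I$, $b_n=1-4^{-n}$ gives $x_{n+1}=-(1-2\cdot4^{-n})x_n$, which diverges if $x_1\ne0$.

Put $U_{i,\beta}=J^{B_i}_\beta(I-\beta A_i)$ and $G_j=L^*(I-T_j)L$. By Lemma 2.1, $G_j$ is $1/(2\ell^2)$-ism and

$$\|Lx-T_jLx\|^2\le2\langle G_jx,x-p\rangle,\qquad p\in\mathcal F.\tag{3.3}$$

Hence $G_j^{-1}(0)=L^{-1}F(T_j)$, and Lemma 2.3 applies to $I-\lambda_nG_j$ with $B=0$ and $b=\mu_n$. Define the residuals

$$r_1(x)=\max_i\|x-U_{i,2\alpha}x\|,\qquad r_2(x)=\ell^{-2}\max_j\|G_jx\|,\qquad r=r_1+r_2.$$

The mappings $U_{i,2\alpha}$ and $I-\ell^{-2}G_j$ are nonexpansive, so $r_1$ and $r_2$ are 2-Lipschitz. The function $r$ vanishes exactly on $\mathcal F$. We also write

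$$Z=\bigcap_i(A_i+B_i)^{-1}(0),\qquad R=\operatorname{dist}(x_1,\mathcal F),\qquad s_n=\big(\|y_n-x_n\|^2+\|x_{n+1}-y_n\|^2\big)^{1/2}.$$

**Lemma 3.1** *The following statements hold.*

(a) $\|y_n-x_n\|=\mu_nr_2(x_n)$, $\ b_nr_1(x_n)\le3s_n$, *and* $\|x_{n+1}-x_n\|\le r(x_n)$.

(b) *For $p\in\mathcal F$ we have $\|x_{n+1}-p\|\le\|y_n-p\|\le\|x_n-p\|$. Moreover,*

$$\sum_ns_n^2\le\sum_n\big(\mu_nr_2(x_n)^2+\|x_{n+1}-y_n\|^2\big)\le\frac{R^2}{1-\theta}.$$

*Proof* The equality in (a) expresses the choice of $j_n$. Since $\|z_{i,n}-U_{i,\beta_n}x_n\|\le\|y_n-x_n\|$, the choice of $i_n$ gives

$$\|x_n-U_{i,\beta_n}x_n\|\le\|x_{n+1}-x_n\|+\|y_n-x_n\|\le3s_n$$

for every $i$. Also $\|x_{n+1}-x_n\|\le\|y_n-x_n\|+\|U_{i_n,\beta_n}x_n-x_n\|$. Now (2.2) yields both inequalities in (a).

For $p\in\mathcal F$, Lemma 2.3 gives

$$\begin{aligned}\|y_n-p\|^2&\le\|x_n-p\|^2-(1-\theta)\mu_nr_2(x_n)^2,\\ \|x_{n+1}-p\|^2&\le\|y_n-p\|^2-(1-\theta)\|x_{n+1}-y_n\|^2.\end{aligned}$$

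Summing with $p=P_{\mathcal F}x_1$ proves (b). $\square$

For weak convergence, we follow the orbit from a cluster point until the remaining constraints are almost satisfied. This device comes from the theory of unrestricted products; see [15].

**Theorem 3.2** *Assume (3.2) and $\sum\lambda_n=\infty$. Suppose that, for some integer $K\ge0$,*

$$\liminf_{n\to\infty}\ \max\{\beta_n,\dots,\beta_{n+K}\}>0.\tag{3.4}$$

*Then the sequence $\{x_n\}$ generated by (3.1) converges weakly to a point of $\mathcal F$.*

*Proof* By Lemma 3.1, $b_nr_1(x_n)\to0$ and $x_{n+1}-x_n\to0$. Since $r_1$ is Lipschitz, (3.4) gives $r_1(x_n)\to0$. Thus every weak cluster point of $\{x_n\}$ lies in $Z$.

Let $x_{n_k}\rightharpoonup w$, and put $E_k=\sum_{n\ge n_k}\mu_nr_2(x_n)^2$, so that $E_k\to0$. Choose $\eta_k>0$ with $\eta_k\to0$ and $E_k/\eta_k\to0$. As $\sum\mu_n=\infty$, there is a first index $m_k\ge n_k$ with $r_2(x_{m_k})\le\eta_k$. For $n_k\le n<m_k$, the inclusion $w\in Z$ gives

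$$\|x_{n+1}-w\|\le\|y_n-w\|\le\|x_n-w\|+\mu_nr_2(x_n)\le\|x_n-w\|+\frac{\mu_nr_2(x_n)^2}{\eta_k}.$$

Therefore

$$\|x_{m_k}-w\|\le\|x_{n_k}-w\|+E_k/\eta_k.\tag{3.5}$$

Pass to a subsequence with $x_{m_k}\rightharpoonup p$. Since $r(x_{m_k})\to0$, Lemma 2.1 gives $p\in\mathcal F$, so $\rho=\lim\|x_n-p\|$ exists. The quantity

$$\|x_n-w\|^2=\|x_n-p\|^2+2\langle x_n-p,p-w\rangle+\|p-w\|^2$$

tends to $\rho^2+\|p-w\|^2$ along $m_k$, and to $\rho^2-\|p-w\|^2$ along $n_k$. By (3.5), $w=p\in\mathcal F$. Lemma 2.2 completes the proof. $\square$

A mapping $U$ is *semi-compact* if every bounded sequence with $u_n-Uu_n\to0$ has a strongly convergent subsequence. In finite dimension every mapping has this property.

**Theorem 3.3** *Assume (3.2) and $\sum\beta_n^2=\sum\lambda_n=\infty$. If some $U_{i,2\alpha}$ is semi-compact, then $\{x_n\}$ converges strongly to a point of $\mathcal F$.*

*Proof* Lemma 3.1 gives $\sum b_n^2r_1(x_n)^2<\infty$, so $\liminf r_1(x_n)=0$. Hence $\{x_n\}$ has a strong cluster point $w\in Z$.

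Suppose that $r_2(w)>0$. Choose $c,\eta>0$ such that $r_2\ge c$ on the ball of radius $2\eta$ about $w$. Choose $m$ with $\|x_m-w\|<\eta$ and $\sum_{n\ge m}\mu_nr_2(x_n)^2<c\eta$. Whenever $x_n$ lies in this ball,

$$\|x_{n+1}-w\|\le\|x_n-w\|+\mu_nr_2(x_n)^2/c.$$

By induction, $x_n$ stays in the ball for all $n\ge m$. Then $\sum\mu_n<\infty$, a contradiction. So $w\in\mathcal F$, and the nonincreasing sequence $\|x_n-w\|$ tends to zero. $\square$

### 3.1 A deduced result

The step sizes can be prescribed without any estimate of $\|L\|$.

**Corollary 3.4** *Let $\beta_n\to\beta\in(0,2\alpha)$, $\lambda_n\to0$ and $\sum\lambda_n=\infty$, with all steps positive. For any bounded linear $L$ with $\mathcal F\neq\emptyset$, the sequence (3.1) converges weakly to a point of $\mathcal F$.*

*Proof* For suitable $\ell$ and $\theta$, Theorem 3.2 applies to a tail of the sequence. $\square$

## 4 Rate of convergence of the parallel algorithm

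In this section we assume $R>0$ and

$$0<a\le b_n\le\theta,\qquad a\le\mu_n\le\theta.\tag{4.1}$$

Lemma 3.1 immediately gives $\min_{m\le n}r(x_m)=O(n^{-1/2})$. To estimate $r(x_n)$ itself, we show that a large residual at a late time forces a long chain of earlier iterates with ordered distances. The first lemma limits the length of such chains. Its proof uses a variant of the classical argument on vectors with obtuse angles [16], and the usual trace bound for the rank of a Gram matrix.

**Lemma 4.1** *Let $p_1,\dots,p_{K+1}\in\mathbb R^d$ be distinct points such that*

$$\|p_h-p_j\|\le\|p_i-p_j\|\qquad\text{whenever }h<i<j.\tag{4.2}$$

*Then $K\le6275\,d$.*

*Proof* Assume $K\ge1$ and translate so that $p_1=0$. Put $q_i=p_{i+1}-p_i$ and $\Delta_i=\operatorname{diam}\{p_1,\dots,p_{i+1}\}$. By (4.2), the points $p_1,\dots,p_i$ lie within $\|q_i\|$ of $p_{i+1}$. Together with the case $h=1$ of (4.2), this gives

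$$\|q_i\|\le\Delta_i\le2\|q_i\|,\qquad 2\langle p_i,p_j\rangle\le\|p_i\|^2\quad(i<j).\tag{4.3}$$

Fix $m\in\{3,\dots,K+1\}$, and for $i\le m-2$ put

$$c_{i,m}=\|p_{i+1}-p_m\|^2-\|p_i-p_m\|^2\ge0.$$

Group these indices according to the integer $s$ with $2^{s-1}<\Delta_i\le2^s$. For each nonempty group, let $i(s)$ be its last index and put $v_s=2^{-s}p_{i(s)+1}$. Then $\|v_s\|\le1$, and (4.3) gives $\langle v_s,v_t\rangle\le2^{s-t-1}$ for $s<t$.

Let $G$ be the Gram matrix of the $v_s$ and $G^+$ its entrywise positive part. The row sums of $G^+$ are at most 2, so $\|G^+\|\le2$. With absolute values taken entrywise, every coefficient vector $w$ satisfies

$$w^{\mathsf T}Gw\le|w|^{\mathsf T}(2G^+-G)|w|\le4\|w\|^2,$$

because $G$ is positive semidefinite. Consequently $\sum_s\langle v_s,p_m\rangle^2\le4\|p_m\|^2$.

In group $s$ we have $\|q_i\|>2^{s-2}$, and the sum of the $c_{i,m}$ over the group is at most

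$$\sum_{i\le i(s)}c_{i,m}=\|p_{i(s)+1}\|^2-2\langle p_{i(s)+1},p_m\rangle\le2^s\big(2^s+2|\langle v_s,p_m\rangle|\big).$$

Since $2^s<2\Delta_{m-1}$ and $\|p_m\|\le\Delta_{m-1}$, we obtain

$$\Big(\sum_{i\le m-2}\frac{c_{i,m}^2}{\|q_i\|^2}\Big)^{1/2}\le4\Big(\sum_s4^s\Big)^{1/2}+16\|p_m\|\le28\Delta_{m-1}.\tag{4.4}$$

Put $u_i=q_i/\|q_i\|$. For $i\le j-2$ we have $2\langle q_i,q_j\rangle=c_{i,j}-c_{i,j+1}$. Thus (4.3) and (4.4) give

$$\Big(\sum_{i\le j-2}\langle u_i,u_j\rangle^2\Big)^{1/2}\le\frac{56\Delta_j}{2\|q_j\|}\le56.$$

The Gram matrix of the $u_i$ has trace $K$ and rank at most $d$. Therefore

$$K^2/d\le\sum_{i,j}\langle u_i,u_j\rangle^2\le(3+2\cdot56^2)K=6275K.\qquad\square$$

**Lemma 4.2** *Assume (4.1). Put $c=(1-\theta)a^2/640$ and $\zeta_n=c\,r(x_n)/R$. Then:*

(a) $\sum\zeta_n^2<1/25$ *and* $\zeta_{n+1}\le5\zeta_n$;

(b) *if $\zeta_m<5\zeta_n^2$, then $\|x_{n+1}-x_m\|<\|x_n-x_m\|$.*

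*Proof* Lemma 3.1 gives $a\,r(x_n)\le4s_n$, and hence $\sum\zeta_n^2\le c/40$. The second claim in (a) holds because $r$ is 4-Lipschitz and $\|x_{n+1}-x_n\|\le r(x_n)$.

Let $\Omega$ be the closed ball of radius $R$ about $P_{\mathcal F}x_1$. It contains all $x_n$ and $y_n$. Let $V$ be either $I-\lambda_nG_{j_n}$ or $U_{i_n,\beta_n}$, so that $V\Omega\subset\Omega$. For $x,z\in\Omega$ and $\delta=\|z-Vz\|$,

$$\|Vx-z\|^2\le\|Vx-Vz\|^2+4R\delta,\qquad\|(x-Vx)-(z-Vz)\|^2\ge\|x-Vx\|^2-4R\delta.$$

By (2.1), $\|Vx-z\|^2\le\|x-z\|^2-(1-\theta)\|x-Vx\|^2+8R\delta$.

Apply this to both halves of step $n$ with $z=x_m$. The two values of $\delta$ are at most $r_2(x_m)$ and $r_1(x_m)$. Hence

$$\|x_{n+1}-x_m\|^2-\|x_n-x_m\|^2\le8R\,r(x_m)-(1-\theta)s_n^2\le\frac{8R^2}{c}(\zeta_m-5\zeta_n^2).\qquad\square$$

**Theorem 4.3** *There is an absolute constant $\kappa$ such that, if $\dim H_1=d<\infty$ and (4.1) holds, then*

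$$r(x_n)\le\frac{640}{(1-\theta)a^2}\,R\,n^{-\gamma}\quad\text{for all }n\ge1,\qquad\text{where }\gamma=2^{-\kappa d}.$$

*Proof* Fix $n$ with $\zeta_n>0$ and set $n_1=n$. Given $n_k$, let $n_{k+1}$ be the largest $m<n_k$ with $\zeta_m<5\zeta_{n_k}^2$, and stop if there is none. This produces $n_1>\dots>n_{K+1}$.

By Lemma 4.2(a), $5\zeta_m^2\le\zeta_m$ for all $m$. Together with the maximality of $n_{k+1}$, this gives

$$\zeta_m\ge5\zeta_{n_k}^2>\zeta_{n_{k+1}}\qquad(n_{k+1}<m\le n_k).$$

By induction, and by the inequality $\zeta_{m+1}\le5\zeta_m$ at $m=n_{k+1}$, we get

$$\zeta_m\ge\zeta_{n_k}\quad(n_k\le m\le n),\qquad\zeta_{n_{k+1}}\ge\zeta_{n_k}^2.\tag{4.5}$$

Put $p_k=x_{n_k}$. If $j>k$ and $n_k\le m\le n$, then $\zeta_{n_j}\le\zeta_{n_{k+1}}<5\zeta_m^2$. By Lemma 4.2(b), $\|x_m-p_j\|$ decreases strictly as $m$ runs from $n_k$ to $n+1$. Thus the points $p_k$ are distinct and satisfy (4.2), so $K\le6275d$.

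The stopping rule and (4.5) show that $\zeta_m\ge\zeta_{n_{K+1}}^2\ge\zeta_n^{2^{K+1}}$ for every $m\le n$. Hence

$$n\,\zeta_n^{2^{K+2}}\le\sum_m\zeta_m^2\le1.$$

The assertion follows with $\kappa=6277$. $\square$

## 5 Sharpness of the results

The main examples have $H_2=H_1$, $L=\ell I$, $N=1$, $T_1=I$ and $A_i=0$. If the maximal monotone operators of the problem are written as $B_i/(2\alpha)$, then (3.1) becomes

$$x_{n+1}=J^{B_{i_n}}_{b_n}x_n,\qquad i_n\text{ maximizing }\|x_n-J^{B_i}_{b_n}x_n\|.\tag{5.1}$$

We make the iterates travel along a prescribed list of orthonormal vectors with little loss of norm. Travel of this kind underlies Hundal's example [17] and Example 3 of [5]. Here the exact farthest-point rule must itself select the required rotations. The slowly decreasing norm will serve as a clock, and an auxiliary component will enlarge the displacement of the operator whose turn has come.

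For $\eta,\tau\in(0,1)$, put $\tau_j=\tau^{(1+\eta)^j}$. A *route* is a finite or infinite sequence $(j_k,\varepsilon_k)$, $k=1,2,\dots$, with integer *levels* $j_k\ge0$, which satisfies the following conditions, where $t_k=\tau_{j_k}$:

- (R1) $|j_{k+1}-j_k|=1$, $\varepsilon_1=1$ and $\varepsilon_{k+1}\in\{\varepsilon_k,\varepsilon_k/2\}$;
- (R2) $\sum_{q\ge k,\ j_q=j}\varepsilon_q\le4(j+1)\varepsilon_k$ for all $j$ and $k$;
- (R3) if $\varepsilon_{k+1}<\varepsilon_k$, then $b_n\le\varepsilon_{k+1}^2$ for all $n\ge1/t_k$.

Let $X$ be a Hilbert space with an orthonormal basis $\{e_j\}$ indexed by the levels visited. Let $Y$ be a Hilbert space with an orthonormal basis $\{f_k\}$ indexed by the terms of the route.

**Lemma 5.1** *There are absolute constants $\eta,\tau_*\in(0,1)$ with the following property. Let $\tau\le\tau_*$ and $\sum b_n=\infty$, and let a route be given. Then there are ten maximal monotone operators on $X\oplus Y$, with common zero $0$, for which every sequence (5.1) starting at $(e_{j_1},0)$ admits indices $1=n_1<n_2<\cdots$ such that:*

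(a) *the $X$-component of $x_{n_k}$ is $s\,e_{j_k}$ for some $s\ge\frac12$;*

(b) *if $k$ is not the last index of the route, then $n_{k+1}\ge1/t_k$ and $\|x_{n_k+1}-x_{n_k}\|\ge b_{n_k}t_k^{10}/6$.*

*Proof* When $k$ is fixed and $t=t_k$, we write $u\lesssim v$ if $u\le Ct^{-C\eta}v$ with an absolute constant $C$, independent of $\eta$ and $\tau$. Thus $t\lesssim\tau_j\lesssim t$ whenever $|j-j_k|\le8$. We require $\eta^2\log(1/\tau_*)\ge1$, which gives $j_k+1\le t^{-\eta}\lesssim1$.

Only finitely many estimates of this form occur below. We can therefore fix $\eta$, and then $\tau_*$, so small that in each of them

$$u\lesssim tv\quad\text{implies}\quad u\le v/100.\tag{5.2}$$

*Step 1: the operators.* Put $\delta_k=\varepsilon_kt_k^3$, $\delta_0=\delta_1$, $\rho_1=1$ and $\rho_{k+1}=\rho_k-4\delta_k$. By (R2), $\sum_{k\ge1}\delta_k\le4\sum_j(j+1)\tau_j^3$. So all $\rho_k\ge\frac12$ if $\tau_*$ is small.

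Define continuous trapezoidal functions $\chi_k,\varphi_k:\mathbb R\to[0,1]$ as follows:

- $\chi_k=1$ on $[\rho_k-\delta_k,\rho_k]$, and $\chi_k=0$ outside $(\rho_k-2\delta_k,\rho_k+\delta_{k-1})$;
- $\varphi_k=1$ on $[\rho_k-3\delta_k,\rho_k-2\delta_k]$, and $\varphi_k=0$ outside $(\rho_{k+1},\rho_k-\delta_k)$.

Both are affine on the remaining intervals. If $k$ is not last, then $\chi_k+\varphi_k+\chi_{k+1}=1$ on $[\rho_{k+1},\rho_k]$, with at most two nonzero terms at each point.

Let $Q_k$ be the coordinate projection of $X$ onto the levels in $[j_k-5,j_k+5]$. Set

$$h_k(s)=\min\{(s-\rho_{k+1})_+,\,4\delta_k+\delta_{k-1}\},\qquad D_kz=t_k^{11}h_k(\|Q_kz\|)Q_kz,\qquad D=\sum_kD_k.$$

For $s=\|Q_kz\|$ and $s'=\|Q_kz'\|$, the Cauchy–Schwarz inequality gives

$$\langle D_kz-D_kz',z-z'\rangle\ge t_k^{11}\big(sh_k(s)-s'h_k(s')\big)(s-s')\ge\tfrac12t_k^{11}\big(h_k(s)-h_k(s')\big)^2.\tag{5.3}$$

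The last inequality holds because $h_k$ is nondecreasing, 1-Lipschitz and zero on $[0,\frac12]$. The series for $D$ converges uniformly on bounded sets. So $D$ is continuous and monotone, and $Dz=\Lambda(z)z$ with the nonnegative diagonal operator $\Lambda(z)=\sum_kt_k^{11}h_k(\|Q_kz\|)Q_k$.

Divide the directed edges $j\to j'$ between adjacent levels into types $1,\dots,4$, according to their direction and the parity of $\min(j,j')$. Edges of one type are disjoint. Define a skew-adjoint operator $S_i$ by setting, on each edge $j\to j'$ of type $i$,

$$S_ie_j=-\sigma e_{j'},\qquad S_ie_{j'}=\sigma e_j,\qquad\sigma=\tau_{\min(j,j')}^{10},$$

and $S_i=0$ on the remaining basis vectors. Put $S_0=0$, and let $i(k)$ be the type of $j_k\to j_{k+1}$.

Let $P\subset X$ be the cone of vectors with nonnegative coordinates. Its normal cone at $z\in P$ is $N_P(z)=\{\nu\in-P:\langle\nu,z\rangle=0\}$. The operators $C_i=S_i+D+N_P$, $0\le i\le4$, are maximal monotone, and $0\in C_i0$. Put $Wf_k=\varepsilon_k^{-2}f_k$ and

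$$g_0(z)=\sum_kt_k^9\chi_k(\|z\|)f_k,\qquad g_i(z)=\sum_{k:\,i(k)=i}t_k^9\varphi_k(\|z\|)f_k\quad(1\le i\le4).$$

Let $\Gamma$ consist of those $z\in P$ whose support lies within four consecutive levels, and lies in $[j_k-2,j_k+2]$ for every $k$ with $\chi_k(\|z\|)+\varphi_k(\|z\|)>0$. For $z\in\Gamma$ and finitely supported $v\in Y$, define

$$B_{i,\pm}(z,v)=C_iz\times\{Wv\pm g_i(z)\},\qquad0\le i\le4.\tag{5.4}$$

The origin is a zero of all ten operators.

*Step 2: monotonicity.* For real $u,w$ we have $\varepsilon_k^{-2}u^2\pm uw\ge-\varepsilon_k^2w^2/4$. Since $S_i+N_P$ is monotone, it suffices to prove

$$\varepsilon_k^2t_k^{18}\big(\psi(\|z\|)-\psi(\|z'\|)\big)^2\le\langle D_kz-D_kz',z-z'\rangle\tag{5.5}$$

for all $k$, all $\psi\in\{\chi_k,\varphi_k\}$ and all $z,z'\in\Gamma$. We may assume $\psi(\|z\|)>0$, so that $z$ is supported in $[j_k-2,j_k+2]$.

Suppose first that $Q_kz'=z'$. We have $|\psi(s)-\psi(s')|\le|h_k(s)-h_k(s')|/\min(\delta_{k-1},\delta_k)$. Hence the left side of (5.5) is $\lesssim t_k^{12}(h_k(\|z\|)-h_k(\|z'\|))^2$, and (5.5) follows from (5.2) and (5.3).

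Otherwise the support of $z'$ misses $[j_k-2,j_k+2]$. Then $\psi(\|z'\|)=0$, and the right side of (5.5) equals $\langle D_kz,z\rangle+\langle D_kz',z'\rangle\ge\langle D_kz,z\rangle$. So (5.5) follows from the case $z'=0$, which has been treated.

Extend the operators (5.4) to maximal monotone operators.

*Step 3: one iteration.* Fix an index $k$ which is not last. Write $t=t_k$, $\delta=\delta_k$, $j=j_k$ and $j'=j_{k+1}$. Consider a step of size $b\le\varepsilon_k^2$ from a point $(\xi,v)$, where $v$ is finitely supported and

$$\xi\in P\cap\operatorname{span}\{e_j,e_{j'}\},\qquad\rho_{k+1}<\|\xi\|\le\rho_k.\tag{5.6}$$

Put $z_i=J^{C_i}_b\xi$, so that $\|z_i\|\le\|\xi\|$. Let $E$ be spanned by $e_j$, $e_{j'}$, $S_ie_j$ and $S_ie_{j'}$. This coordinate subspace is invariant under $S_i$ and $D$, and the normal cone of $P\cap E$ within $E$ is contained in $N_P$. Solving the resolvent inclusion in $E$ therefore shows that $z_i\in E$. Thus $z_i$ is supported within four consecutive levels, all at distance at most 2 from both $j$ and $j'$. For $i\in\{0,i(k)\}$ it is supported in $\{j,j'\}$.

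For $u\in\{\xi,z_0,\dots,z_4\}$, the inequality $h_q(\|Q_qu\|)>0$ forces $q\ge k$ and $|j_q-j|\le7$. So (R1) and (R2) give

$$\|\Lambda(u)\|\lesssim t^{11}\delta,\qquad\text{and hence}\qquad\|\xi-z_i\|\le b\|S_i\xi+D\xi\|\lesssim bt^{10}.\tag{5.7}$$

Both $S_iz_i$ and $N_P(z_i)$ are orthogonal to $z_i$. Therefore

$$\|\xi\|^2-\|z_i\|^2=2b\langle Dz_i,z_i\rangle+\|\xi-z_i\|^2.\tag{5.8}$$

Since $b\le\varepsilon_k$ and $\|\xi\|\ge\frac12$, it follows that

$$0\le\|\xi\|-\|z_i\|\lesssim bt^{11}\delta.\tag{5.9}$$

By (5.2), this difference is at most $\min(\delta_{k-1},\delta_k,\delta_{k+1})/100$. Consequently, among all the trapezoidal functions, only $\chi_k,\varphi_k,\chi_{k+1}$ can be nonzero at $\|z_i\|$. In particular $z_i\in\Gamma$.

The resolvents of the extended operators can thus be read from (5.4):

$$J_b^{B_{i,\pm}}(\xi,v)=\big(z_i,\ (I+bW)^{-1}(v\mp bg_i(z_i))\big).$$

The second component is again finitely supported. The squared displacement equals

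$$\|\xi-z_i\|^2+b^2\|w\pm w_i\|^2,\qquad w=(I+bW)^{-1}Wv,\quad w_i=(I+bW)^{-1}g_i(z_i).$$

One of $\chi_k,\varphi_k,\chi_{k+1}$ is at least $\frac12$ at $\|\xi\|$, and hence at least $\frac13$ at every $\|z_i\|$. As $b\varepsilon_{k+1}^{-2}\le4$, there is an index $i_*$ with $t^9\lesssim\|w_{i_*}\|$. For one of the two signs, its squared displacement is at least $b^2\|w\|^2+b^2\|w_{i_*}\|^2$. By (5.7) and (5.2), $\|\xi-z_i\|<b\|w_{i_*}\|$ for all $i$. So an index $i$ with $g_i(z_i)=0$ cannot be selected. We conclude:

$$\begin{gathered}\text{the selected index is }0\text{ or }i(k);\\ \text{it is }i(k)\text{ if }\rho_k-2.9\delta\le\|\xi\|\le\rho_k-2\delta.\end{gathered}\tag{5.10}$$

*Step 4: passage from $e_j$ to $e_{j'}$.* Write $x_n=(\xi_n,v_n)$. Assume inductively that $\xi_{n_k}$ is a positive multiple of $e_j$ with $\rho_k-\delta/100\le\|\xi_{n_k}\|\le\rho_k$, that $v_{n_k}$ is finitely supported, and that $b_n\le\varepsilon_k^2$ for $n\ge n_k$. This holds for $k=1$.

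By Step 3, (5.6) persists until the first index $n_{k+1}$ with $\|\xi_{n_{k+1}}\|\le\rho_{k+1}$. This index is finite. Indeed, $\sum b_n=\infty$, and in (5.8) we have

$$\langle Dz_i,z_i\rangle\ge\langle D_{k+1}z_i,z_i\rangle\ge\tfrac34t_{k+1}^{11}\delta_{k+1}.$$

Let $\sigma=\tau_{\min(j,j')}^{10}\ge t^{10}$. For $z=z_{i(k)}$, the resolvent inclusion reads in coordinates

$$\begin{aligned}\xi(j)&=(1+b\Lambda_j)z(j)+b\sigma z(j')+b\nu(j),\\ \xi(j')&=(1+b\Lambda_{j'})z(j')-b\sigma z(j)+b\nu(j'),\end{aligned}$$

where $\nu\in N_P(z)$ and $\Lambda_j,\Lambda_{j'}$ are diagonal entries of $\Lambda(z)$. The same equations with $\sigma=0$ hold for $z_0$. If $z(j)>0$, then $\nu(j)=0$ and $\xi(j)>0$. So once the $j$th coordinate vanishes, it stays zero up to $n_{k+1}$.

If $z=z_{i(k)}$ and $z(j)>0$, the two equations, together with $\frac12\le\|z\|\le1$ and (5.7), give

$$\big(z(j')-z(j)\big)-\big(\xi(j')-\xi(j)\big)\ge b\sigma\big(z(j)+z(j')\big)-b\Lambda_{j'}\ge b\sigma/4.\tag{5.11}$$

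The steps starting in the interval in (5.10) are consecutive, all use $i(k)$, and together reduce $\|\xi_n\|$ by at least $\delta/2$. Let $\Sigma$ be the sum of their sizes. By (5.9), $1\lesssim t^{11}\Sigma\le t\sigma\Sigma$, so $\sigma\Sigma\ge100$. Since $\xi_n(j')-\xi_n(j)$ stays in $[-1,1]$, (5.11) forces the $j$th coordinate to vanish during these steps.

Thus $\xi_{n_{k+1}}$ is a positive multiple of $e_{j'}$, and by (5.9) its norm is at least $\rho_{k+1}-\delta_{k+1}/100$. Moreover $n_{k+1}\ge\Sigma\ge100/\sigma\ge1/t$. By (R3), $b_n\le\varepsilon_{k+1}^2$ for $n\ge n_{k+1}$. This completes the induction.

Finally, take $\xi=\xi_{n_k}$, $b=b_{n_k}$ and $z=z_{i(k)}$. If $z(j)=0$, then $\|\xi-z\|\ge\frac12$. Otherwise (5.11) gives $\|\xi-z\|\ge b\sigma/6$. The selected displacement is at least $\|\xi-z\|$, which completes the proof of (b). $\square$

We can now determine the admissible step sizes.

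**Theorem 5.2** *Let $\{\beta_n\}$ and $\{\lambda_n\}$ satisfy (3.2).*

(a) *Algorithm (3.1) converges to a point of $\mathcal F$ for every problem with $\dim H_1<\infty$ if and only if $\sum\beta_n^2=\sum\lambda_n=\infty$.*

(b) *Suppose that $\{\beta_n\}$ converges. Algorithm (3.1) converges weakly to a point of $\mathcal F$ for every problem if and only if $\lim\beta_n>0$ and $\sum\lambda_n=\infty$.*

*Proof* Sufficiency follows from Theorems 3.3 and 3.2.

If $\sum\lambda_n<\infty$, take $H_1=H_2=\mathbb R$, $M=N=1$, $L=\ell I$ and $A_1=B_1=T_1=0$. Then $\mathcal F=\{0\}$ and $x_{n+1}=(1-\mu_n)x_n$, which has a nonzero limit when $x_1\ne0$.

If $\sum\beta_n^2<\infty$, use (5.1) with a single operator, the rotation of $\mathbb R^2$ through $\pi/2$. Then $\mathcal F=\{0\}$ and $\|x_{n+1}\|^2=\|x_n\|^2/(1+b_n^2)$, so $x_n\not\to0$ when $x_1\ne0$.

It remains to treat the case $b_n\to0$, $\sum b_n=\infty$. Take $\tau=\tau_*$, and choose $m_l\ge1$ so that $b_n\le4^{-l}$ for $n\ge1/\tau_{m_l}$. Let the levels run from $0$ up to $m_1$, down to $0$, up to $m_2$, down to $0$, and so on. Halve $\varepsilon_k$ immediately after each peak. Each level occurs at most twice for each value of $\varepsilon_k$, so (R1)–(R3) hold. By Lemma 5.1, the $e_0$-coordinate of $x_n$ is at least $\frac12$ infinitely often and zero infinitely often. Hence $\{x_n\}$ has no weak limit. $\square$

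The same lemma shows that the dependence on the dimension in Theorem 4.3 cannot be avoided.

**Theorem 5.3** *Let the step sizes satisfy (4.1), and let $\eta$ be the constant of Lemma 5.1.*

(a) *Let $d\ge6$ and $\gamma_d'=10(1+\eta)^{2-\lfloor d/2\rfloor}$. For every $n_0$ there are a problem with $\dim H_1=d$, $M=10$, $N=1$, $R\le1$, and an index $n\ge n_0$, such that $r(x_n)\ge\frac a6n^{-\gamma_d'}$. Thus no estimate $r(x_n)\le CRn^{-\gamma}$ with $\gamma>\gamma_d'$ holds uniformly over these problems.*

(b) *For every positive sequence $\omega_n\to0$ there is a problem in a separable Hilbert space, with $M=10$ and $N=1$, for which $\limsup r(x_n)/\omega_n=\infty$.*

*Proof* In both parts we take $\varepsilon_k=1$. Lemmas 3.1(a) and 5.1(b) give $r(x_{n_k})\ge at_k^{10}/6$ whenever $k$ is not last.

(a) Put $m=\lfloor d/2\rfloor-1$ and use the levels $m,m-1,\dots,0$. Then $\dim(X\oplus Y)=2m+2$. For odd $d$, add a coordinate on which all operators vanish. The index $n=n_m$ satisfies $n\ge n_2\ge1/\tau_m$, which exceeds $n_0$ for small $\tau$. Since $j_m=1$,

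$$r(x_n)\ge\tfrac a6\tau_1^{10}=\tfrac a6\tau_m^{\gamma_d'}\ge\tfrac a6n^{-\gamma_d'}.$$

(b) Take $\tau=\tau_*$, and choose $m_l>l$ so that $\omega_n\le\tau_l^{10}/l$ for $n\ge1/\tau_{m_l}$. Let the levels run from $0$ up to $m_1$, down to $1$, up to $m_2$, down to $2$, and so on. Level $j$ occurs at most $2(j+1)$ times, so this is a route. At the end of the $l$th descent, $n_k\ge1/\tau_{m_l}$ and $t_k=\tau_l$. Hence $r(x_{n_k})/\omega_{n_k}\ge al/6$. $\square$

## 6 Applications

### 6.1 Zeros of maximal monotone operators

Let $M_1,\dots,M_N$ be maximal monotone operators on $H_2$. Take $A_i=0$ and $T_j=J^{M_j}_s$ with $s>0$. Then $\alpha$ can be chosen arbitrarily large, and Theorems 3.2 and 3.3 give the following result.

**Corollary 6.1** *Suppose that $\mathcal F=\bigcap_iB_i^{-1}(0)\cap L^{-1}\big(\bigcap_jM_j^{-1}(0)\big)\ne\emptyset$, that $\{\beta_n\}$ is positive and bounded, that $0<\lambda_n\le\theta/\ell^2$ and that $\sum\lambda_n=\infty$. Under (3.4), the sequence (3.1) converges weakly to a point of $\mathcal F$. If $\dim H_1<\infty$, condition (3.4) can be replaced by $\sum\beta_n^2=\infty$.*

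### 6.2 Multiple-set split feasibility problems

Let $C_i\subset H_1$ and $D_j\subset H_2$ be closed convex sets. Take $A_i=0$, $B_i=N_{C_i}$ and $T_j=P_{D_j}$. Then $z_{i,n}=P_{C_i}y_n$ does not depend on $\beta_n$.

**Corollary 6.2** *Let $0<\lambda_n\le\theta/\ell^2$. The resulting algorithm converges weakly to a solution of every consistent problem of this type if and only if $\sum\lambda_n=\infty$. If moreover $\lambda_n\ell^2\ge a>0$ and $\dim H_1=d<\infty$, then, with $C=640/((1-\theta)a^2)$ and $\gamma=2^{-\kappa d}$,*

$$\max_i\operatorname{dist}(x_n,C_i)\le CRn^{-\gamma},\qquad\max_j\operatorname{dist}(Lx_n,D_j)\le\sqrt{2C}\,\ell R\,n^{-\gamma/2}.$$

*Proof* Take $b_n=\theta$ and apply Theorems 3.2 and 4.3, together with (3.3). The first example in the proof of Theorem 5.2 is of the present type, with $C_1=\mathbb R$ and $D_1=\{0\}$. This gives necessity. $\square$

## 7 Conclusions

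Within the range (3.2), we have characterized the step sizes for which algorithm (3.1) solves all finite-dimensional problems. For convergent $\{\beta_n\}$, we have done the same for all Hilbert space problems. For steps bounded away from zero, we have answered the rate question of [3] for the residual of this algorithm. The last iterate has a uniform polynomial rate in each finite dimension, the exponent is necessarily exponentially small in the dimension, and no rate survives in infinite dimension.

We have not decided whether (3.4) is necessary when $\{\beta_n\}$ does not converge. The bases of the two exponentials in Theorems 4.3 and 5.3 are far apart, and the exact exponent remains open. The hybrid algorithm of [3] has not been considered.
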